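# Projection Methods with a Line Search along Feasible Directions: Exact Rates, a Barrier, and a Step Size that Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection methods of Iusem and Svaiter, of Han and Lo, and of He, Zhang and Han solve monotone variational inequalities with two projections per iteration and a line search that uses no projection. We show that for Lipschitz continuous mappings the three update rules, run with the search of He, Zhang and Han, need $\Theta(\varepsilon^{-4})$ iterations in the worst case to reach residual $\varepsilon$. They need $\Theta(\varepsilon^{-2})$ even under strong monotonicity. The second lower bound holds for every scheme of this type whose contraction property is certified by the data of the current iteration alone. We then remove this barrier, at no extra projection or evaluation, by using the normal vector of the previous projection in the step size. The new method converges for every solvable problem with a continuous monotone mapping on a closed convex subset of $\mathbb R^n$. For a fixed Lipschitz constant, it needs $O(\varepsilon^{-2})$ iterations for the residual, $O(\varepsilon^{-1})$ for the gap on a bounded set, $O(\log(1/\varepsilon))$ under an error bound, and $O(\mu^{-1}\log(1/\varepsilon))$ under $\mu$-strong monotonicity.

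**Key words:** Variational inequalities, projection methods, profitable directions, line search, iteration complexity, lower bounds.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be continuous. The variational inequality problem VIP$(F,\Omega)$ asks for a point $u^*\in\Omega$ with

$$\langle F(u^*),v-u^*\rangle\ge 0\qquad\text{for all } v\in\Omega. \tag{1}$$

It contains complementarity problems and many equilibrium models [3]. Projection methods use only values of $F$ and the Euclidean projection $P_\Omega$. Their progress is measured by

$$e(u,\beta)=u-P_\Omega[u-\beta F(u)],\qquad r(u)=\|e(u,1)\|.$$

A vector $d$ is a *profitable direction* at $u$ if a number $\varphi>0$ is known such that $\langle d,u-u^*\rangle\ge\varphi$ for every solution $u^*$. For $\gamma\in(0,2)$, the point

$$u^+=P_\Omega\big[u-\gamma\varphi\, d/\|d\|^2\big] \tag{2}$$

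is then closer than $u$ to every solution.

Korpelevich [11] and He [6] obtain their directions from the value of $F$ at $P_\Omega[u-\beta F(u)]$. This requires $\beta$ to be small enough, and a search for $\beta$ costs one projection per trial [9]. Iusem and Svaiter [8] search instead among the feasible points $y=u-\alpha e$, where $e=e(u,\beta)$ and $0<\alpha\le1$. Each iteration then has exactly two projections. Han and Lo [5], and later He, Zhang and Han [7], kept this structure and proposed other directions. The three rules are

$$
\begin{array}{lll}
\text{(IS)} & d=\beta F(y), & \varphi=\alpha\beta\langle F(y),e\rangle,\\
\text{(HL)} & d=\beta F(y)+\alpha e, & \varphi=\alpha\langle e,\,e-\beta[F(u)-F(y)]\rangle,\\
\text{(HZH)} & d=\beta F(y)+\alpha[e-\beta F(u)], & \varphi=\alpha\langle e,\,e-\beta[F(u)-F(y)]\rangle.
\end{array} \tag{3}
$$

In [7] the last rule is supported by a convergence theorem and by experiments. The question behind that work is how much a better direction and step size can achieve. We give three answers.

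1. **Exact rates.** For Lipschitz continuous monotone mappings and the line search of [7], each rule in (3) has worst-case residual of order $k^{-1/4}$. Under strong monotonicity the worst-case order is $k^{-1/2}$ (Theorems 3.6, 4.1 and 4.2).

2. **A barrier.** Suppose that the trial points satisfy $\alpha\le\min\{1,\beta/b\}$ for a fixed $b>0$, as they do in [7, 8]. On one strongly monotone problem in the plane, every sequence of steps certified by the data of the current iteration has error at least $(100+60k)^{-1/2}$. The directions, the step sizes and the parameters $\beta_k$ are otherwise arbitrary (Theorem 4.2).

3. **Removal of the barrier.** It suffices to keep one normal vector from the previous iteration. For Lipschitz continuous monotone mappings, on any closed convex set, the resulting method has best residual $O(k^{-1/2})$ and converges linearly under an error bound. It has gap $O(1/k)$ on bounded sets and complexity $O(\mu^{-1}\log(1/\varepsilon))$ under strong monotonicity (Theorem 3.5). For a fixed Lipschitz constant, these last two orders match the known lower bounds for first-order methods [17, 20].

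The closest earlier work is that of Solodov and Svaiter [18]. They explained geometrically why the steps of (IS) become short near a boundary solution, and replaced (2) by a projection onto the intersection of $\Omega$ with a half-space. Nesterov [15] observed a related defect in classical subgradient step sizes under constraints. Normal vectors are added to search directions in conditional subgradient methods [12] and conditional extragradient methods [1]. The subgradient produced by the previous step is reused in regularized Newton methods [2]. We borrow these ideas. Our contribution to them is the proof that one recycled normal gives the rates in item 3 with plain projections onto $\Omega$. To our knowledge, the lower bounds are also new.

The results concern methods that search along a feasible segment. The orders in item 3 are known for the extragradient method with a sufficiently small step [14, 19], and we do not improve on them. Methods that adapt the projection step to local Lipschitz estimates [9, 13, 16] lie outside the barrier, as does the method of [18]. Our constants depend on the Lipschitz constant less favorably than those of the extragradient method.

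Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 gives the examples that prove the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We assume throughout that

(a) $F$ is continuous and monotone on $\Omega$;

(b) the solution set $\Omega^*$ is nonempty.

When it is stated explicitly, we also assume that

(c) $F$ is Lipschitz continuous on $\Omega$ with constant $L>0$. We then write $K=L+2$.

By (a) and (1),

$$\langle F(v),v-u^*\rangle\ge0\qquad(v\in\Omega,\ u^*\in\Omega^*). \tag{4}$$

The normal cone at $u\in\Omega$ is $N(u)=\{w:\langle w,u-v\rangle\ge0\text{ for all }v\in\Omega\}$. The projection is nonexpansive, and $x-P_\Omega[x]\in N(P_\Omega[x])$ for every $x$. The following facts are standard [3, 21].

**Lemma 2.1.** *Let $u\in\Omega$ and $0<\beta\le1$. Then $u\in\Omega^*$ if and only if $e(u,\beta)=0$, and*

$$\|e(u,\beta)\|^2\le\beta\langle F(u),e(u,\beta)\rangle,\qquad \|e(u,\beta)\|\le r(u)\le\|e(u,\beta)\|/\beta. \tag{5}$$

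*Under (c), $r$ is $K$-Lipschitz on $\Omega$. If in addition $F$ is $\mu$-strongly monotone, then*

$$\|u-u^*\|\le\frac{1+L}{\mu}\,r(u). \tag{6}$$

Our analysis uses Fukushima's regularized gap function [4],

$$\psi(u)=\max_{v\in\Omega}\Big\{\langle F(u),u-v\rangle-\tfrac12\|u-v\|^2\Big\}.$$

The maximum is attained at $v=u-e(u,1)$.

**Lemma 2.2.** *Let $u,u'\in\Omega$, $w\in N(u)$ and $0<\beta\le1$. Then*

$$r(u)^2\le2\psi(u)\le\|F(u)+w\|^2, \tag{7}$$

$$\beta\psi(u)\le\langle F(u),e(u,\beta)\rangle\le2\psi(u). \tag{8}$$

*Under (c), with $\delta=\|u-u'\|$,*

$$\psi(u')\le\psi(u)-\langle F(u),u-u'\rangle+K\delta\, r(u)+K^2\delta^2. \tag{9}$$

*Proof.* The first inequality in (7) follows from (5) with $\beta=1$. The second follows from $\langle F(u),u-v\rangle\le\|F(u)+w\|\,\|u-v\|$ for $v\in\Omega$.

Put $e=e(u,\beta)$. The point $u-e$ maximizes $\langle F(u),u-v\rangle-\|u-v\|^2/(2\beta)$ over $\Omega$. At the feasible point $v=u-\beta e(u,1)$ this function equals $\beta\psi(u)$. This gives the first inequality in (8). The second holds because, by (5),

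$$\psi(u)\ge\langle F(u),e\rangle-\tfrac12\|e\|^2\ge\tfrac12\langle F(u),e\rangle.$$

For (9), use $v'=u'-e(u',1)$ as a test point for $\psi(u)$:

$$
\begin{aligned}
\psi(u')-\psi(u)&\le-\langle F(u),u-u'\rangle+\langle F(u')-F(u),u'-v'\rangle+\tfrac12\big(\|u-v'\|^2-\|u'-v'\|^2\big)\\
&\le-\langle F(u),u-u'\rangle+(L+1)\delta\, r(u')+\tfrac12\delta^2 .
\end{aligned}
$$

Now insert $r(u')\le r(u)+K\delta$. □

## 3 The algorithm and convergence analysis

We first state the method and prove convergence under (a) and (b). We then estimate its step sizes and derive the rates.

**Algorithm 3.1.** A projection method with a recycled normal.

STEP 0. Choose $l,\eta\in(0,1)$, $\gamma\in(0,2)$ and $u_0\in\Omega$. Set $w_0=0$, $\alpha_{-1}=1$ and $k=0$.

STEP 1. Choose any $\beta_k\in[\alpha_{k-1},1]$ and compute $e_k=e(u_k,\beta_k)$. Stop if $e_k=0$.

STEP 2. Let $m_k\ge0$ be the least integer for which $\alpha_k=\beta_kl^{m_k}$ and $y_k=u_k-\alpha_ke_k$ satisfy

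$$\beta_k\|F(u_k)-F(y_k)\|\le\eta\|e_k\|. \tag{10}$$

STEP 3. Compute

$$\Delta_k=\langle F(y_k),u_k-y_k\rangle,\qquad \rho_k=\frac{\gamma\Delta_k}{\|F(y_k)+w_k\|^2},$$

$$u_{k+1}=P_\Omega[u_k-\rho_kF(y_k)],\qquad w_{k+1}=\frac{u_k-u_{k+1}}{\rho_k}-F(y_k).$$

Increase $k$ by one and return to STEP 1.

**Remark 3.1.** STEP 2 is the search of [7]. STEP 1 allows the self-adaptive choice of $\beta_k$ made there, and it also allows $\beta_k\equiv1$. By *method* (IS), (HL) or (HZH) we mean Algorithm 3.1 with STEP 3 replaced by (2) and the corresponding line of (3). Algorithm 3.1 differs from method (IS) only in the vector $w_k$ in the denominator of $\rho_k$.

**Lemma 3.1.** *In all four methods STEP 2 terminates, $y_k\in\Omega$, and*

$$\|u_k-y_k\|\le r(u_k),\qquad\|F(y_k)\|\le2\|F(u_k)\|,\qquad\Delta_k\ge(1-\eta)\frac{\alpha_k}{\beta_k}\|e_k\|^2. \tag{11}$$

*Under (c), put $\underline\alpha=\min\{1,l\eta/L\}$ and $a=(1-\eta)\underline\alpha^2$. Then*

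$$\beta_k\ge\alpha_k\ge\underline\alpha,\qquad a\,\psi(u_k)\le\Delta_k\le2\psi(u_k). \tag{12}$$

*Proof.* The trial points lie between $u_k$ and $u_k-e_k$, so they are feasible. The search terminates because $F$ is continuous and $e_k\ne0$. By (5), $\|e_k\|\le r(u_k)$ and $\|e_k\|\le\beta_k\|F(u_k)\|$. Together with (10), this gives the first two inequalities in (11). By (5), (10) and monotonicity,

$$(1-\eta)\alpha_k\langle F(u_k),e_k\rangle\le\Delta_k\le\alpha_k\langle F(u_k),e_k\rangle. \tag{13}$$

The last inequality in (11) now follows from (5).

Assume (c). If $m_k=0$, then $\alpha_k=\beta_k\ge\alpha_{k-1}$. If $m_k\ge1$, the trial $\alpha_k/l$ was rejected, so $\beta_kL\alpha_k/l>\eta$ and $\alpha_k>l\eta/L$. Induction gives $\alpha_k\ge\underline\alpha$. Combining (13) with (8) completes the proof. □

**Lemma 3.2.** *STEP 3 of Algorithm 3.1 is well defined, and $w_k\in N(u_k)$. Put $d_k=F(y_k)+w_k$ and $p_k=(u_k-u_{k+1})/\rho_k$. Then*

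$$\Delta_k\le\|d_k\|\,\|u_k-y_k\|,\qquad\|p_k\|\le\|d_k\|,\qquad\langle F(y_k),u_k-u_{k+1}\rangle\ge\rho_k\|p_k\|^2. \tag{14}$$

*Moreover $\|w_{k+1}\|\le\|F(y_k)\|$, and for every $v\in\Omega$,*

$$\|u_{k+1}-v\|^2\le\|u_k-v\|^2-2\rho_k\langle F(y_k),y_k-v\rangle-(2-\gamma)\rho_k\Delta_k. \tag{15}$$

*Proof.* Suppose that $w_k\in N(u_k)$, which is true for $k=0$. Then $0<\Delta_k\le\langle d_k,u_k-y_k\rangle$. Hence $d_k\neq0$, and the first inequality in (14) holds.

The vector $\rho_kw_{k+1}$ is the difference between $u_k-\rho_kF(y_k)$ and its projection. It therefore lies in $N(u_{k+1})$ and has norm at most $\rho_k\|F(y_k)\|$. Since $p_k=F(y_k)+w_{k+1}$, the normal cone inequalities at $u_{k+1}$ and $u_k$ give

$$\rho_k\|p_k\|^2=\langle p_k,u_k-u_{k+1}\rangle\le\langle F(y_k),u_k-u_{k+1}\rangle\le\langle d_k,u_k-u_{k+1}\rangle=\rho_k\langle d_k,p_k\rangle. \tag{16}$$

This proves the rest of (14).

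Using $w_{k+1}\in N(u_{k+1})$ and then (16), we obtain

$$\langle p_k,u_{k+1}-v\rangle\ge\langle F(y_k),u_{k+1}-v\rangle\ge\langle F(y_k),y_k-v\rangle+\Delta_k-\rho_k\langle d_k,p_k\rangle .$$

Substitute this into the identity

$$\|u_{k+1}-v\|^2=\|u_k-v\|^2-\rho_k^2\|p_k\|^2-2\rho_k\langle p_k,u_{k+1}-v\rangle .$$

Since $\rho_k^2(2\langle d_k,p_k\rangle-\|p_k\|^2)\le\rho_k^2\|d_k\|^2=\gamma\rho_k\Delta_k$, inequality (15) follows. □

**Theorem 3.3.** *Assume (a) and (b). Let $u^*\in\Omega^*$, and let $G$ be the maximum of $\|F\|$ on $\{u\in\Omega:\|u-u^*\|\le\|u_0-u^*\|\}$. Each of the four methods satisfies*

$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-\gamma(2-\gamma)\Big(\frac{(1-\eta)\alpha_k\|e_k\|^2}{4\beta_kG}\Big)^2. \tag{17}$$

*Each either stops at a solution or converges to one.*

*Proof.* For Algorithm 3.1, (4) and (15) show that the squared distance to $u^*$ decreases by at least $\gamma(2-\gamma)\Delta_k^2/\|d_k\|^2$. Hence $\|F(u_k)\|\le G$ for all $k$. Lemmas 3.1 and 3.2 then give $\|d_k\|\le4G$, and (17) follows from (11).

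For the rules (3) we recall the argument of [5, 7, 8], omitting the index $k$. The quantities

$$\beta\langle F(y),y-u^*\rangle,\qquad\alpha\langle e-\beta F(u),\,u-e-u^*\rangle,\qquad\alpha\beta\langle F(u),u-u^*\rangle$$

are nonnegative. The difference $\langle d,u-u^*\rangle-\varphi$ equals the first of them for (IS), the sum of the first two for (HZH), and the sum of all three for (HL). In each case $\varphi\ge(1-\eta)\alpha\|e\|^2>0$. Thus (2) decreases the squared distance by at least $\gamma(2-\gamma)\varphi^2/\|d\|^2$. Both $\|e\|$ and $\|e-\beta F(u)\|$ are at most $\beta\|F(u)\|$, so $\|d\|\le3\beta G$. This proves (17).

Suppose the method does not stop. By (17), $\{u_k\}$ is bounded and $\alpha_k\|e_k\|^2/\beta_k\to0$. In particular $\alpha_ke_k\to0$.

If $m_k=0$ for all large $k$, then $\alpha_k=\beta_k$ is eventually nondecreasing, and (5) gives $r(u_k)\to0$. Otherwise $m_k\ge1$ for infinitely many $k$. For these $k$,

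$$\eta\, r(u_k)\le\eta\|e_k\|/\beta_k<\|F(u_k)-F(u_k-\alpha_ke_k/l)\|.$$

The right side tends to zero, because $F$ is uniformly continuous on bounded subsets of $\Omega$.

In both cases some cluster point of $\{u_k\}$ is a solution. The distance to that point is nonincreasing by (17), so the whole sequence converges to it. □

**Remark 3.2.** The convergence proof in [7] uses a positive lower bound on $\alpha_k$, which can fail without (c). Take $\Omega=\mathbb R$, $F(u)=u^{1/3}$, $u_0\ne0$ and $\gamma=1$. Method (HZH) gives $u_{k+1}=y_k$, and (10) forces $y_k$ to have the sign of $u_k$. Hence $\alpha_k^2\le\alpha_k\beta_k<|u_k|^{2/3}\to0$. Theorem 3.3 shows that the convergence statement of [7] is nevertheless correct.

The next theorem is the main step. An individual $\rho_k$ may be tiny, because the old normal may fit the new point badly. We show that every such step reduces the product $\psi(u_k)\|F(u_k)+w_k\|$ by a fixed factor, and that no step increases it by more than a fixed factor.

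**Theorem 3.4.** *Assume (a)–(c), and put $c_0=\gamma a/6$ and $c_1=c_0^3/(4100K^{10})$. For every iterate $u_k$, $k\ge1$, of Algorithm 3.1, at least one of the following holds:*

$$\text{(A)}\quad\sqrt{2\psi(u_k)}\le\|F(u_0)\|\exp(-c_0k/6);\qquad\qquad\text{(B)}\quad\sum_{j<k}\rho_j\ge c_1k .$$

*Proof.* Put

$$\psi_j=\psi(u_j),\qquad g_j=\sqrt{2\psi_j},\qquad\sigma_j=\|F(u_j)+w_j\|.$$

For $j<k$ let $\kappa_j=g_j/\sigma_j$. By (7), $\kappa_j\in(0,1]$. Fix $j<k$, omit this index, and mark the index $j+1$ by a plus sign. Write

$$s=\|d\|,\qquad\tau=\|p\|/s\in[0,1],\qquad\delta=\|u-u^+\|.$$

*The length of the step.* By (7) and (11), $\|u-y\|\le r(u)\le g$. Hence $|s-\sigma|\le Lg$. By (12) and (14), $\Delta\le\min\{g^2,sg\}$. Therefore

$$\delta\le\rho s=\frac{\gamma\Delta}{s}\le2\theta g,\qquad\text{where }\ \theta=\frac{g}{\max\{s,g\}}\le1 .$$

Since $\sigma\le s+Lg\le K\max\{s,g\}$, we also have $\theta\le K\kappa$.

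*The change in $\sigma$.* We have $F(u^+)+w^+=p+F(u^+)-F(y)$ and $\|u^+-y\|\le3g$. Thus $\sigma^+\le\tau s+3Lg\le\tau\sigma+4Lg$, and

$$\sigma^+/\sigma\le\tau+4K\kappa. \tag{18}$$

*The change in $\psi$.* By (14) and (12),

$$\langle F(u),u-u^+\rangle\ge\rho\|p\|^2-Lg\delta=\gamma\Delta\tau^2-Lg\delta\ge c_0\tau^2\psi-Kg\delta .$$

Insert this into (9). As $K\ge2$, the error terms total at most

$$2Kg\delta+K^2\delta^2\le(4K+4K^2)\theta g^2\le12K^3\kappa\psi .$$

Hence

$$\psi^+/\psi\le1-c_0\tau^2+12K^3\kappa. \tag{19}$$

*The product.* Since $c_0<1/3$, the function $\tau(1-c_0\tau^2)$ is increasing on $[0,1]$. Multiplying (18) and (19) gives

$$\frac{\psi^+\sigma^+}{\psi\sigma}\le1-c_0+(4K+12K^3+48K^4)\kappa\le\exp(-c_0+55K^4\kappa).$$

Multiply these inequalities over $j<k$. Using $g_k\le\sigma_k$ and $g_0\le\sigma_0=\|F(u_0)\|$, we obtain

$$g_k^3\le\|F(u_0)\|^3\exp\Big(-c_0k+55K^4\sum_{j<k}\kappa_j\Big).$$

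If (A) fails, it follows that $\sum_{j<k}\kappa_j>c_0k/(110K^4)$.

Finally, $s\le\sigma+Lg\le K\sigma$, so (12) gives

$$\rho\ge\frac{\gamma ag^2}{2s^2}\ge\frac{3c_0\kappa^2}{K^2}.$$

If (A) fails, the Cauchy–Schwarz inequality therefore yields

$$\sum_{j<k}\rho_j\ge\frac{3c_0}{K^2k}\Big(\sum_{j<k}\kappa_j\Big)^2\ge\frac{3c_0^3\,k}{110^2K^{10}}\ge c_1k. \qquad\square$$

For bounded $\Omega$, define

$$\operatorname{gap}(u)=\max_{v\in\Omega}\langle F(v),u-v\rangle,\qquad\hat y_k=\frac{\sum_{j<k}\rho_jy_j}{\sum_{j<k}\rho_j}.$$

**Theorem 3.5.** *Assume (a)–(c), and let $R=\operatorname{dist}(u_0,\Omega^*)$. There are constants $c,C>0$, depending only on $L,l,\eta,\gamma$, such that every iterate $u_k$, $k\ge1$, of Algorithm 3.1 satisfies the following, with $E_k=\|F(u_0)\|\exp(-ck)$.*

*(i) $\min_{j\le k}r(u_j)\le CR/\sqrt k+E_k$.*

*(ii) If $\Omega$ has finite diameter $D$, then*

$$\min\{\operatorname{gap}(\hat y_k),\operatorname{gap}(u_k)\}\le C\,(D^2/k+E_k^2).$$

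*(iii) If $\operatorname{dist}(u,\Omega^*)\le\chi\, r(u)$ for all $u\in\Omega$ with $\|u-u_0\|\le2R$, then*

$$\operatorname{dist}(u_k,\Omega^*)\le R\exp(-ck/\chi^2)+\chi E_k .$$

*(iv) If $F$ is $\mu$-strongly monotone, then*

$$\|u_k-u^*\|\le R\exp(-c\mu k)+\frac{1+L}{\mu}E_k .$$

*Proof.* Take $c\le c_0/12$, and suppose first that (A) holds. Then $r(u_k)\le E_k$ by (7). Also $\|u_k-u_0\|\le2R$ by (17). This gives (i) and (iii), and (iv) follows from (6). For $v\in\Omega$, use $u_k+(v-u_k)/k$ as a test point for $\psi(u_k)$. With monotonicity this yields

$$\langle F(v),u_k-v\rangle\le\langle F(u_k),u_k-v\rangle\le k\psi(u_k)+\frac{D^2}{2k}.$$

Part (ii) follows, because $k\exp(-c_0k/6)$ is bounded.

Suppose now that (B) holds. Put $a'=(2-\gamma)a/2$. By (15), (12) and (7), for every $v\in\Omega$,

$$\|u_{j+1}-v\|^2\le\|u_j-v\|^2-\rho_j\big[2\langle F(y_j),y_j-v\rangle+a'r(u_j)^2\big]. \tag{20}$$

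For (i), let $v$ be the solution nearest to $u_0$, use (4), and sum over $j<k$. This gives $a'c_1k\min_{j<k}r(u_j)^2\le R^2$.

For (ii), use $\langle F(y_j),y_j-v\rangle\ge\langle F(v),y_j-v\rangle$ and sum. This gives $\operatorname{gap}(\hat y_k)\le D^2/(2c_1k)$.

For (iii), let $v$ be the solution nearest to $u_j$. Then

$$\operatorname{dist}(u_{j+1},\Omega^*)^2\le\exp(-a'\rho_j/\chi^2)\operatorname{dist}(u_j,\Omega^*)^2 ,$$

and we multiply over $j<k$.

For (iv), take $v=u^*$. By (11) and $\mu\le L$, the bracket in (20) is at least

$$2\mu\|y_j-u^*\|^2+a'\|u_j-y_j\|^2\ge\mu\min\{1,a'/(2L)\}\,\|u_j-u^*\|^2 .$$

We conclude as in (iii), decreasing $c$ if necessary. □

**Remark 3.3.** The size of $F$ enters these iteration counts only through an additive logarithm. The exponent in (i) is sharp for Algorithm 3.1. Take $\Omega=\mathbb R^2$ and $F(u)=\omega Ju$, where $J$ is the rotation by a right angle. Then $w_k=0$, and (15) is an equality for $v=0$. With (14), this gives $\|u_{k+1}\|^2\ge(1-\omega^2)\|u_k\|^2$. For $\omega^2=1/(2N)$ we obtain $r(u_k)\ge\|u_0\|/(2\sqrt N)$ for all $k\le N$.

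For the three earlier rules, (17) gives only the following bounds.

**Theorem 3.6.** *Assume (a)–(c), and let $u^*$ and $G$ be as in Theorem 3.3. Methods (IS), (HL) and (HZH) satisfy*

$$\min_{j<k}r(u_j)\le C\,(G\|u_0-u^*\|)^{1/2}\,k^{-1/4}.$$

*If $F$ is $\mu$-strongly monotone, they satisfy $\|u_k-u^*\|\le CG\mu^{-2}k^{-1/2}$. Here $C$ depends only on $L,l,\eta,\gamma$.*

*Proof.* By (5) and (12), $\alpha_k\|e_k\|^2/\beta_k\ge\underline\alpha^2r(u_k)^2$. Put $D_k=\|u_k-u^*\|^2$. Then (17) gives $D_{k+1}\le D_k-c\,r(u_k)^4/G^2$, with $c$ depending only on $L,l,\eta,\gamma$. Summation proves the first claim.

Under strong monotonicity, (6) gives $D_{k+1}\le D_k-c'\mu^4G^{-2}D_k^2$. Hence $1/D_{k+1}\ge1/D_k+c'\mu^4G^{-2}$ whenever $D_{k+1}>0$, which proves the second claim. □

## 4 Examples and lower bounds

Two examples, both treated analytically, show that the exponents in Theorem 3.6 are exact. The second applies to a whole class of update rules.

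**Example 4.1.** Write $u=(x,h)\in\mathbb R^2\times\mathbb R^2$. Let $\mathbf 1=(1,1)$ and $\xi=x-2\cdot\mathbf 1$, and let $J$ be as in Remark 3.3. For $0<\omega\le1$, consider the linear complementarity problem

$$\Omega=\mathbb R^4_+,\qquad F(x,h)=(\omega J\xi-4h,\ \ 4\xi+20\cdot\mathbf 1).$$

The linear part is skew-symmetric and has norm at most $5$. The point $u^*$ with $\xi=h=0$ is a solution. We start from $h_0=0$ and $\|\xi_0\|=1$. Thus $L$, $G$ and $\|u_0-u^*\|$ are bounded independently of $\omega$.

**Theorem 4.1.** *Let $N\ge1$ and $\omega=N^{-1/4}$. On Example 4.1, for all admissible parameters, methods (IS), (HL) and (HZH) satisfy*

$$r(u_k)\ge\frac{N^{-1/4}}{\sqrt2}\qquad(0\le k\le N).$$

*Proof.* Consider an iterate with $h=0$ and $0<\|\xi\|\le1$. Since $\|\xi-\beta\omega J\xi\|\le\sqrt2<2$ and the last two components of $F(u)$ are positive,

$$e=(\beta\omega J\xi,\,0),\qquad r(u)=\omega\|\xi\|.$$

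The last two components of $F(u)$ are at most $24$, and those of $F(y)$ are at least $14$. These components also give $\|F(u)-F(y)\|\ge4\alpha\|e\|$. So (10) forces $\alpha^2\le\alpha\beta<1/4$.

For each rule in (3), the last two components of $d$ are therefore at least $14\beta-24\alpha\beta\ge2\beta$. Consequently $\|d\|^2\ge8\beta^2$, and the next iterate again has $h=0$.

The first block of $d$ is $d_x=\beta\omega(J\xi+\alpha\beta\omega\xi)$, with the additional term $\alpha\beta\omega J\xi$ for (HL). In all three cases,

$$\langle d_x,\xi\rangle=\varphi=\alpha\beta^2\omega^2\|\xi\|^2 .$$

With $\rho=\gamma\varphi/\|d\|^2$ it follows that

$$\|\xi\|^2\ge\|\xi-\rho d_x\|^2\ge\|\xi\|^2-\frac{2\gamma\varphi^2}{\|d\|^2}\ge\|\xi\|^2-\frac{\omega^4}{2}.$$

By the first inequality, the projection does not alter the first block. Induction gives $\|\xi_k\|^2\ge1-k\omega^4/2\ge1/2$ for $k\le N$. □

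The line search was used in this proof only to obtain $\alpha\le1/2$ for (HZH). For (IS) and (HL) the bound holds with arbitrary $\alpha_k,\beta_k\in(0,1]$, and hence with other line searches as well.

We now allow any direction and step size that one iteration can justify.

**Definition 4.1.** Fix $b>0$. For $u\in\Omega$ and $\beta>0$, put

$$\bar u=P_\Omega[u-\beta F(u)],\qquad Y=\{u-t(u-\bar u):\ 0\le t\le\min\{1,\beta/b\}\}.$$

A problem VIP$(F',\Omega')$, with $F'$ Lipschitz continuous and strongly monotone on $\mathbb R^n$, is *consistent* if

$$u\in\Omega',\qquad F'=F\text{ on }Y,\qquad P_{\Omega'}[u-\beta F(u)]=\bar u .$$

A vector $q$ is a *certified step at $(u,\beta)$* if, for every consistent problem, its solution $z$ satisfies

$$\|P_{\Omega'}[u-q]-z\|\le\|u-z\|.$$

A certified step may use all values of $F$ on $Y$, and $Y$ is the entire segment $[u,\bar u]$ when $\beta\ge b$. Only the projected point has to approach the solution, so $q$ itself need not be a profitable direction. The steps $q=\gamma\varphi d/\|d\|^2$ of the three methods are certified with $b=1$. Indeed, their trial points lie in $Y$, and the contraction argument in Theorem 3.3 applies to every consistent problem.

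**Example 4.2.** Let $\Omega$ be the closed unit disc in $\mathbb R^2$, let $u^*=(1,0)$, and put

$$F(u)=\frac{20}{b}(u-2u^*).$$

This mapping is affine and strongly monotone, with $\mu=L$. The solution is $u^*$. We start from a point $u_0$ on the unit circle with $\|u_0-u^*\|=1/10$.

**Theorem 4.2.** *On Example 4.2, let $u_{k+1}=P_\Omega[u_k-q_k]$, where the $\beta_k>0$ are arbitrary and each $q_k$ is a certified step at $(u_k,\beta_k)$. Then*

$$\|u_k-u^*\|\ge\frac1{\sqrt{100+60k}}\qquad\text{for all }k\ge0 .$$

*Proof.* Multiplying $F$ by $b/20$ and $\beta$ by $20/b$ reduces the claim to the case $b=20$, $F(u)=u-2u^*$.

Let $u$ lie on the unit circle, with $\delta=\|u-u^*\|\in(0,1/10]$. Let $v$ be a unit vector orthogonal to $u$. We use twice the following fact: if $A\ge1$, then the projection of $Au+Bv$ onto $\Omega$ lies on the circle, within distance $|B|/A$ of $u$.

*The data of the iteration.* Since $\langle u,u^*\rangle=1-\delta^2/2$,

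$$\langle F(u),u\rangle=-(1-\delta^2),\qquad|\langle F(u),v\rangle|\le2\delta,\qquad\|F(u)\|^2=1+2\delta^2 .$$

Put $x=u-\beta F(u)$. Then $\langle x,u\rangle=1+\beta(1-\delta^2)>1$, so $\bar u=x/\|x\|$. The vector $e=u-\bar u$ satisfies

$$0<\|e\|\le\frac{2\delta}{1-\delta^2}\le2.03\,\delta .$$

Let $E=\|e\|^2$. Then $\langle e,u\rangle=E/2$ and $\langle e,\bar u\rangle=-E/2$. From $\beta F(u)=e-(\|x\|-1)\bar u$ and $\|x\|-1\le\beta\|F(u)\|$ we get

$$\langle F(u),e\rangle\le E\Big(\frac1\beta+\frac{\|F(u)\|}{2}\Big).$$

For $y=u-te\in Y$ we have $F(y)=F(u)-te$ and $t/\beta\le1/20$. Hence

$$\langle F(y),u-y\rangle\le E\Big(\frac t\beta+\frac{t\|F(u)\|}2-t^2\Big)\le E\Big(\frac1{20}+\frac{1.02}{16}\Big)<\frac E8. \tag{21}$$

*A family of consistent problems.* Let $H=\{p:\langle\bar u,p\rangle\le1\}$. Then $P_H[x]=\bar u$, and $u\in H$ has distance $E/2$ from the boundary of $H$. For $|\zeta|\le1/(60\delta)$ put

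$$z_\zeta=u+E\,(u/5+\zeta v).$$

Since $|\langle\bar u,v\rangle|\le\|e\|$,

$$\langle\bar u,z_\zeta\rangle\le1-\frac E2+\frac E5+\frac{2.03E}{60}<1,$$

so $z_\zeta\in H$. For $y\in Y$ we have $-\langle F(y),u\rangle\ge0.99$ and $|\langle F(y),v\rangle|\le4.03\,\delta$. Thus

$$\langle F(y),u-z_\zeta\rangle\ge E\Big(\frac{0.99}5-\frac{4.03}{60}\Big)>\frac E8 .$$

Together with (21), this gives $\langle F(y),y-z_\zeta\rangle>0$ for all $y\in Y$. In particular $z_\zeta\notin Y$.

Define $F_0=F$ on $Y$ and $F_0(z_\zeta)=0$. By compactness of $Y$, the mapping $F_0$ is $m$-strongly monotone and $M$-Lipschitz on $Y\cup\{z_\zeta\}$, for some $0<m\le M$. So $T=I-(m/M^2)F_0$ has Lipschitz constant at most $(1-m^2/M^2)^{1/2}<1$ on this set.

Kirszbraun's theorem [10] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $T$ in this way and put $F'=(M^2/m)(I-T)$. Then $F'$ is Lipschitz continuous and strongly monotone, agrees with $F$ on $Y$, and vanishes at $z_\zeta$. Thus VIP$(F',H)$ is consistent, and its solution is $z_\zeta$.

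*Certified steps are short.* Let $q$ be certified and put $p=P_H[u-q]$. Then

$$\|p-z_\zeta\|\le\|u-z_\zeta\|\qquad\text{whenever }|\zeta|\le1/(60\delta). \tag{22}$$

Taking $\zeta=0$ gives $\|p-u\|\le2E/5<E/2$. Hence $p$ is an interior point of $H$, and so $p=u-q$.

Write $-q=Au+Bv$. Then (22) reads $A^2+B^2\le2E(A/5+B\zeta)$. Taking $\zeta=\pm1/(60\delta)$ shows that $A\ge0$ and

$$|B|\le12\,\delta A\le4.8\,\delta E\le20\,\delta^3 .$$

Therefore $u^+=P_\Omega[(1+A)u+Bv]$ lies on the circle, and $\|u^+-u\|\le20\delta^3$.

The original problem is itself consistent. So $\delta_+=\|u^+-u^*\|$ satisfies

$$\delta(1-20\delta^2)\le\delta_+\le\delta .$$

Since $(1-t)^{-2}\le1+3t$ on $[0,1/5]$, we obtain $\delta_+^{-2}\le\delta^{-2}+60$. The theorem follows by induction. □

By (6), the residual has a lower bound of the same order. Theorems 3.6 and 4.2 together show that, on Lipschitz continuous strongly monotone problems, all three rules already have the best worst-case order in $k$ available to certified steps. Algorithm 3.1 converges linearly on Example 4.2, because the vector $w_k$ carries information about $\Omega$ from the preceding iteration.

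For (HL) and (HZH), slow convergence is not confined to special examples.

**Proposition 4.3.** *Assume (a)–(c). Consider method (HL), or method (HZH) with a mapping that is $\mu$-strongly monotone for some $\mu>\eta$. If the method does not stop and its limit $u^*$ satisfies $F(u^*)\ne0$, then*

$$\liminf_{k\to\infty}k\|u_k-u^*\|>0 .$$

*Proof.* Put $\delta_k=\|u_k-u^*\|$, and let $d_k,\varphi_k$ be given by (3). By (5) and (10), $\varphi_k\le2r(u_k)^2\le2K^2\delta_k^2$.

Since $\alpha_k\le\beta_k$ and $e_k\to0$, the vector $d_k/\beta_k$ equals $F(u^*)+o(1)$ for (HL) and $(1-\alpha_k)F(u^*)+o(1)$ for (HZH). In the second case, (10) gives $\alpha_k^2\le\alpha_k\beta_k\le\eta/\mu<1$. As $\beta_k\ge\underline\alpha$, the norm $\|d_k\|$ is eventually bounded away from zero in both cases.

Hence $\|u_{k+1}-u_k\|\le\gamma\varphi_k/\|d_k\|\le C\delta_k^2$ for some $C$ and all large $k$. This implies $1/\delta_{k+1}\le1/\delta_k+2C$ for large $k$, and the claim follows. □

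The tridiagonal test problem of [7] has $\mu\ge3$ and is run there with $\eta=0.5$. The proposition applies to it whenever $F(u^*)\ne0$. This does not conflict with the iteration counts reported in [7]. The code used there also sets certain components of $d_k$ to zero at nearly active constraints, which is not part of the algorithm analyzed in that paper. The vector $w_k$ serves a similar purpose on an arbitrary closed convex set.

## 5 Conclusions

For Lipschitz continuous mappings and the search of [7], the rules (IS), (HL) and (HZH) have the same worst-case residual exponents: $1/4$ for monotone problems and $1/2$ for strongly monotone ones. No choice of certified steps, in the sense of Definition 4.1, improves the second exponent. Reusing one normal vector in the step size raises the first exponent to $1/2$ and gives linear convergence under strong monotonicity or an error bound. The resulting method keeps two projections per iteration, a line search without projections, and convergence for merely continuous monotone mappings. Whether certified steps alone can improve the exponent $1/4$ remains open.

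## References

[1] J.Y. Bello Cruz, R. Díaz Millán and H.M. Phan. Conditional extragradient algorithms for solving variational inequalities, arXiv:1411.4338.

[2] N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances, *Mathematical Programming*, 204 (2024) 1-25.

[3] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[4] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, 53 (1992) 99-110.

[5] D.R. Han and H.K. Lo. Two new self-adaptive projection methods for variational inequality problems, *Computers and Mathematics with Applications*, 43 (2002) 1529-1537.

[6] B.S. He. A class of projection and contraction methods for monotone variational inequalities, *Applied Mathematics and Optimization*, 35 (1997) 69-76.

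[7] H. He, H. Zhang and D. Han. An improved self-adaptive projection method for solving variational inequalities, *Advanced Modeling and Optimization*, 13(2) (2011).

[8] A.N. Iusem and B.F. Svaiter. A variant of Korpelevich's method for variational inequalities with a new search strategy, *Optimization*, 42 (1997) 309-321.

[9] E.N. Khobotov. Modification of the extragradient method for solving variational inequalities and certain optimization problems, *USSR Computational Mathematics and Mathematical Physics*, 27 (1987) 120-127.

[10] M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen, *Fundamenta Mathematicae*, 22 (1934) 77-108.

[11] G.M. Korpelevich. The extragradient method for finding saddle points and other problems, *Matecon*, 12 (1976) 747-756.

[12] T. Larsson, M. Patriksson and A.-B. Strömberg. Conditional subgradient optimization: theory and applications, *European Journal of Operational Research*, 88 (1996) 382-403.

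[13] Y. Malitsky. Golden ratio algorithms for variational inequalities, *Mathematical Programming*, 184 (2020) 383-410.

[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, 15 (2004) 229-251.

[15] Yu. Nesterov. Primal subgradient methods with predefined step sizes, *Journal of Optimization Theory and Applications* (2024).

[16] H. Ou, A. Themelis and P. Latafat. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.

[17] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming*, 185 (2021) 1-35.

[18] M.V. Solodov and B.F. Svaiter. A new projection method for variational inequality problems, *SIAM Journal on Control and Optimization*, 37 (1999) 765-776.

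[19] P. Tseng. On linear convergence of iterative methods for the variational inequality problem, *Journal of Computational and Applied Mathematics*, 60 (1995) 237-252.

[20] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems, *Mathematical Programming*, 194 (2022) 901-935.

[21] T. Zhu and Z.G. Yu. A simple proof for some important properties of the projection mapping, *Mathematical Inequalities and Applications*, 7 (2004) 453-456.
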